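\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}

\title{The Mallat--Zeitouni Conjecture for Geometric Budgets\\ and for Power-Law Spectra at Every Positive Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Expand a real Gaussian vector in an orthonormal basis of $\mathbb{R}^n$ and keep its $m$ largest coefficients. Mallat and Zeitouni conjectured in 2000 that the covariance eigenbasis minimizes the mean squared error. We prove this optimality, with constant one, in three settings. First, it holds for every covariance when $m$ is drawn from any truncated geometric distribution, and then only eigenbases are optimal. Second, it holds for every covariance when $m=n-1$, which settles dimension three. Third, it holds for all $m\ge\varepsilon n$ and large $n$ when the geometric mean of the eigenvalues is within a constant factor of the smallest one. This covers all power-law spectra and sampled Brownian motion, whose condition numbers are unbounded. For a fixed budget and an arbitrary covariance the conjecture remains open. There we lower the published approximation factor from more than $10^4$ to $17/2$.
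\end{abstract}

\section{Introduction}
Principal component analysis gives the best $m$ directions when the same directions must serve every sample. Sparse representations choose the directions to keep after seeing the sample. Mallat and Zeitouni \cite{MZ} conjectured that, for Gaussian data, the principal components are still the best orthonormal basis to choose from.

A rotation has two effects on the coefficients. It evens out their variances, which hurts sparse approximation, and it makes them dependent. For $m=1$ dependence also hurts, and this proves the conjecture in that case \cite{MZ}. For larger $m$ dependence can help, as an example of van Handel with $n=3$ and $m=2$ shows \cite{MZ}. The coefficients therefore cannot be replaced by independent ones with the same variances.

We replace them by independent ones with their \emph{conditional} variances, and compare these with the eigenvalues on a logarithmic scale. This proves the conjecture when few coefficients are discarded (Theorem~\ref{dense}). Averaging over principal submatrices then handles geometric budgets for every covariance (Theorem~\ref{geom}). A hazard-rate estimate gives a small universal factor (Theorem~\ref{const}). Finally, conditioning on noisy copies of the coefficients gives exact optimality at every positive rate for a class that includes power-law spectra (Theorem~\ref{rate}).

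\section{Related Work}
Mallat and Zeitouni \cite{MZ} proved the case $m=1$ using \v{S}id\'ak's inequality and majorization. Litvak and Tikhomirov \cite{LT} proved the conjecture up to a universal factor; the constant in their Theorem~5.4 exceeds $10^4$. Gao, Ji and Liu \cite{GJL} used a correlation-gap argument to obtain a factor $1+O(m^{-1/2})$ for the retained energy. Such a bound does not control the ratio of the errors. Our Theorem~\ref{const} starts from the same relaxation to a deterministic threshold. Kunisky \cite{K} discusses the related extremal problems for Gaussian minima with fixed marginal variances.

Our tools are classical. Successive conditioning with Anderson's inequality \cite{A} is standard in small-ball estimates. We combine it with Weyl's multiplicative inequalities and the transfer lemma for majorization \cite{MOA}, a reliability inequality of Birnbaum, Esary and Marshall \cite{BEM}, and the Bernoulli representation of determinantal counts \cite{HKPV}.

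\section{Preliminaries}
\subsection{Problem Setup}
Let $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_n)$ and $\sigma_j=\sqrt{\lambda_j}$. Let $X\sim N(0,\Lambda)$, let $U$ be orthogonal, and put $Y=UX$ and $\Sigma=U\Lambda U^\top$. Throughout, $1\le m<n$ and $k=n-m$.

\begin{defn}
Let $e_m(y)$ be the sum of all but the $m$ largest of the numbers $y_i^2$. Put
\[
\cE_m(\Sigma)=\E e_m(Y),\qquad \phi_m(\lambda)=\cE_m(\Lambda),\qquad \Delta_m=\cE_m(\Sigma)-\cE_m(\Lambda).
\]
If all $\lambda_j>0$, the \emph{spread} of the spectrum is $\kappa=(\prod_j\sigma_j)^{1/n}/\min_j\sigma_j$.
\end{defn}

The conjecture is that $\Delta_m\ge0$ always. By \cite[Lemma 1]{MZ}, $\Delta_1\ge0$. The function $\phi_m$ is symmetric and concave, since it is an expected minimum of linear functions of $\lambda$. With $N_y(r)=\#\{i:|y_i|>r\}$,
\begin{equation}\label{layer}
e_m(y)=\int_0^\infty (N_y(r)-m)_+\,2r\,dr .
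\end{equation}

We write $G,G_1,G_2,\dots$ for fresh independent standard normal variables and $\gamma$ for their density. Put
\[
Q(r)=\P(|G|>r),\qquad \psi_r(v)=\E\min(vG^2,r^2).
\]
The hazard rate $-Q'/Q$ is increasing. It follows that $u\mapsto\log Q(re^{-u})$ is increasing and concave, and that $Q(ar)\ge Q(r)^a$ for $0<a\le1$.

\subsection{Conditional Variances}
We write $x\prec y$ when $y$ majorizes $x$.

\begin{lem}\label{chol}
Let $\Sigma=LL^\top$ be the Cholesky factorization of a positive definite matrix, and let $d_i=L_{ii}$. Then $\log d\prec\log\sigma$. Moreover, for every coordinatewise nondecreasing Borel function $f\ge0$,
\[
\E f(|Y_1|,\dots,|Y_n|)\ge\E f(d_1|G_1|,\dots,d_n|G_n|).
\]
\end{lem}
\begin{proof}
The eigenvalues of $L$ are the $d_i$ and its singular values are the $\sigma_j$, so the first claim is Weyl's inequality \cite[Chapter 9]{MOA}. Given $Y_1,\dots,Y_{i-1}$, the variable $Y_i$ has the law of $\mu+d_iG$ for some $\mu$. We have $\P(|\mu+d_iG|>r)\ge Q(r/d_i)$, strictly if $\mu\ne0$ and $r>0$. Replace $Y_i$ by $d_iG_i$ for $i=n,n-1,\dots,1$ in turn. No replacement increases the expectation.
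\end{proof}

\subsection{Transfers Between Variances}
A \emph{transfer} moves two entries of a vector closer together while preserving their sum. If $x\prec y$ and both are sorted, finitely many transfers lead from $y$ to $x$, and every entry stays between its initial and final values \cite[proof of Lemma 2.B.1]{MOA}.

Consider independent centered Gaussian coordinates, and single out two of them, with variances $a$ and $b$. Let $N'(r)$ count the other coordinates with modulus above $r$, and let $R$ be their $m$-th largest modulus. For $m\le n-2$, define
\[
w(r)=\P(R>r)=\P(N'(r)\ge m),\qquad \Gamma(a)=\E\psi_R(a)=\int_0^\infty w(r)Q(r/\sqrt a)\,2r\,dr .
\]

\begin{lem}\label{transfer}
Let $s\ge0$ and $a,b\ge1$. If $(x+s)\Gamma'(x)$ is nonincreasing on $[1,\infty)$, then a transfer between $\log(a+s)$ and $\log(b+s)$ does not decrease $\phi_m$. Furthermore, for all $x>0$,
\begin{equation}\label{curv}
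(x\Gamma'(x))'\le\gamma(1)\,x^{-5/2}\int_0^\infty w(r)\,r^2(r^2-x)\,dr .
\end{equation}
\end{lem}
\begin{proof}
By \eqref{layer}, up to a term that does not involve $a$ or $b$, the error equals
\[
\Gamma(a)+\Gamma(b)+\int_0^\infty\P(N'(r)=m-1)\,Q(r/\sqrt a)\,Q(r/\sqrt b)\,2r\,dr .
\]
The hypothesis says that $u\mapsto\Gamma(e^u-s)$ is concave. The function $u\mapsto\log Q(r/\sqrt{e^u-s})$ is also concave, being an increasing concave function of the concave function $\log(e^u-s)$. A transfer therefore decreases neither the sum nor the product. For \eqref{curv}, differentiation gives
\[
(x\Gamma'(x))'=x^{-5/2}\int_0^\infty w(r)\,r^2(r^2-x)\,\gamma(r/\sqrt x)\,dr ,
\]
and $(r^2-x)\gamma(r/\sqrt x)\le(r^2-x)\gamma(1)$.
\end{proof}

\section{Main Results}
\subsection{Few Discarded Coefficients}

\begin{thm}\label{dense}
Let $U$ be any orthogonal matrix.
\begin{enumerate}
\item[(a)] For every spectrum and every $r>0$, $\P(\min_i|Y_i|>r)\ge\P(\min_j|X_j|>r)$. In particular $\Delta_{n-1}\ge0$.
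\item[(b)] If all $\lambda_j>0$ and $n\ge\kappa\,(\tfrac{12}{5}k+6)$, then $\Delta_{n-k}\ge0$.
\end{enumerate}
\end{thm}
\begin{proof}
(a) If $\Sigma$ is singular, the right side is zero. Otherwise Lemma~\ref{chol} and the concavity of $u\mapsto\log Q(re^{-u})$ give
\[
\P(\min_i|Y_i|>r)\ge\prod_iQ(r/d_i)\ge\prod_jQ(r/\sigma_j).
\]

(b) We may assume $k\ge2$ and $\min_j\sigma_j=1$. By Lemma~\ref{chol}, $\cE_m(\Sigma)\ge\phi_m(d_1^2,\dots,d_n^2)$, and transfers lead from $\log\sigma$ to $\log d$. We show that none of these transfers decreases $\phi_m$. By Lemma~\ref{transfer} with $s=0$, it suffices to prove at each step that
\begin{equation}\label{goal}
\int_0^\infty w(r)\,r^2(r^2-1)\,dr\le0 .
\end{equation}

At each step the standard deviations $\tilde\sigma_l$ are at least $1$ and have geometric mean $\kappa$. By the AM--GM inequality, the $n-2$ untouched coordinates satisfy $\sum_l1/\tilde\sigma_l\ge n/\kappa-2$. Let $S$ be the number of them with modulus at most $1$. Then $\E S\ge\P(|G|\le1)(n/\kappa-2)$, and
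\[
w(1)=\P(S\le k-2)\le e^{k-2}\,\E e^{-S}\le\exp\big(k-2-(1-e^{-1})\E S\big).
\]
Write $w(1)=e^{-\theta}$. Since $(1-e^{-1})\P(|G|\le1)>0.43$,
\[
\theta\ge0.43\,(2.4k+4)-k+2>3.7>\sqrt{12}.
\]

Let $h(p)$ be the probability that independent Bernoulli variables with means $p_l$ sum to at least $m$. Thus $w(r)=h(p(r))$ with $p_l(r)=Q(r/\tilde\sigma_l)$. For every increasing event, and hence for this one, $h(p^a)\ge h(p)^a$ when $0<a\le1$, with powers taken coordinatewise \cite{BEM}. Together with $Q(ar)\ge Q(r)^a$, this gives $w(ar)\ge w(r)^a$. So $w(r)\ge e^{-\theta r}$ for $r\le1$, and $w(r)\le e^{-\theta r}$ for $r\ge1$. The integral in \eqref{goal} is therefore at most
\[
\int_0^\infty e^{-\theta r}r^2(r^2-1)\,dr=\frac{24}{\theta^5}-\frac{2}{\theta^3}\le0 .\qedhere
\]
\end{proof}

\begin{coro}
The Mallat--Zeitouni conjecture holds in dimension three.
\end{coro}

\subsection{Geometric Budgets}
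Write $\Sigma_S$ for the principal submatrix indexed by $S$, and $\lambda(\Sigma_S)$ for its eigenvalues. Write $\lambda_B=(\lambda_j)_{j\in B}$.

\begin{lem}\label{subsets}
For every symmetric concave function $f$ on $[0,\infty)^p$,
\[
\sum_{|S|=p}f(\lambda(\Sigma_S))\ge\sum_{|B|=p}f(\lambda_B).
\]
\end{lem}
\begin{proof}
Order the eigenvalues decreasingly, and put $\delta_l=\lambda_l-\lambda_{l+1}$ with $\lambda_{n+1}=0$. Fix $S$, and let $W$ consist of the rows of $U$ indexed by $S$. Draw a $p$-element set $B$ with probability $\det(U_{S,B})^2$. These probabilities sum to one by the Cauchy--Binet formula.

Let $\Pi_l$ project onto the coordinates in $[l]=\{1,\dots,l\}$, and put $P_l=W\Pi_lW^\top$. Then $0\preceq P_l\preceq I$ and $\Sigma_S=\sum_l\delta_lP_l$. Cauchy--Binet also gives
\[
\E z^{|B\cap[l]|}=\det(I+(z-1)P_l).
\]
So $|B\cap[l]|$ has the law of a sum of independent Bernoulli variables whose means are the eigenvalues of $P_l$, as in \cite{HKPV}.

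Let $T_j$ denote the sum of the $j$ largest eigenvalues of a matrix, or entries of a vector. Keeping only the $j$ Bernoulli variables with the largest means shows that $T_j(P_l)\le\E\min(|B\cap[l]|,j)$. Since $T_j$ is subadditive,
\[
T_j(\Sigma_S)\le\sum_l\delta_l\,\E\min(|B\cap[l]|,j)=\E T_j(\lambda_B),
\]
with equality for $j=p$. Thus $\lambda(\Sigma_S)\prec\E\lambda_B$, where each $\lambda_B$ is listed in decreasing order. Symmetry and concavity give
\[
f(\lambda(\Sigma_S))\ge f(\E\lambda_B)\ge\sum_B\det(U_{S,B})^2f(\lambda_B).
\]
Sum over $S$ and use $\sum_S\det(U_{S,B})^2=1$.
\end{proof}

\begin{thm}\label{geom}
For every spectrum, every orthogonal $U$ and every $q>0$,
\[
\sum_{m=1}^{n-1}q^m\,\cE_m(\Sigma)\ \ge\ \sum_{m=1}^{n-1}q^m\,\cE_m(\Lambda).
\]
Equality holds if and only if $\Sigma$ is diagonal.
\end{thm}
\begin{proof}
Fix $2\le p\le n$ and $j\in\{1,p-1\}$. For $|S|=p$, the case $m=1$ of the conjecture and Theorem~\ref{dense}(a) give $\cE_j(\Sigma_S)\ge\phi_j(\lambda(\Sigma_S))$. By Lemma~\ref{subsets},
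\begin{equation}\label{sub}
\E\sum_{|S|=p}e_j(Y_S)\ge\E\sum_{|S|=p}e_j(X_S).
\end{equation}

By \eqref{layer}, $\sum_Se_j(y_S)=\int_0^\infty F(N_y(r))\,2r\,dr$, where
\[
F(N)=\binom Np\ \text{ for }j=p-1,\qquad F(N)=N\binom{n-1}{p-1}-\binom np+\binom{n-N}{p}\ \text{ for }j=1 .
\]
In both cases $F(0)=F(1)=0$, so
\[
F(N)=\sum_{m=1}^{n-1}\big(F(m+1)-2F(m)+F(m-1)\big)(N-m)_+ .
\]
Computing the second differences turns \eqref{sub} into
\[
\sum_{m=1}^{n-1}\binom{m-1}{p-2}\Delta_m\ge0,\qquad\sum_{m=1}^{n-1}\binom{n-m-1}{p-2}\Delta_m\ge0 .
\]
For $q\ge1$, multiply the first inequality by $(q-1)^{p-2}$ and sum over $p$. This gives $\sum_mq^{m-1}\Delta_m\ge0$. For $q<1$, multiply the second by $(q^{-1}-1)^{p-2}$ and sum. This gives $\sum_mq^{m+1-n}\Delta_m\ge0$.

In both sums the case $p=2$ has coefficient one. Suppose that $\Sigma_{il}\ne0$ for some $i\ne l$, and take $S=\{i,l\}$. If $\Sigma_S$ is singular, then $\cE_1(\Sigma_S)>0=\phi_1(\lambda(\Sigma_S))$. Otherwise the conditional mean in Lemma~\ref{chol} is almost surely nonzero, and again $\cE_1(\Sigma_S)>\phi_1(\lambda(\Sigma_S))$. So the inequality is strict. If $\Sigma$ is diagonal, equality is clear.
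\end{proof}

\begin{remark}
The conjecture says that the polynomial $\sum_m\Delta_mq^m$ has nonnegative coefficients. Theorem~\ref{geom} says that it is nonnegative on $(0,\infty)$. Taking $q=1$ shows that the eigenbasis minimizes the area under the curve of error against budget.
\end{remark}

\subsection{An Explicit Universal Factor}
When all $\lambda_j>0$, define $\tau$ by $\sum_jQ(\tau/\sigma_j)=m$. Put $q_j=Q(\tau/\sigma_j)$ and $V=\sum_jq_j(1-q_j)$.

\begin{thm}\label{const}
For every spectrum, every orthogonal $U$ and every $m$, we have $\cE_m(\Lambda)\le\frac{17}{2}\cE_m(\Sigma)$. When all $\lambda_j>0$, the factor may be replaced by $1+\frac{15}{2}\min(1,V^{-1/2})$.
\end{thm}
\begin{proof}
By continuity we may assume that all $\lambda_j>0$. Put
\[
\ell=\sum_j\psi_\tau(\lambda_j)-m\tau^2=\sum_j\E\big[X_j^2\one\{|X_j|\le\tau\}\big].
\]
Restrict \eqref{layer} to $r\le\tau$ and drop the positive part. Since $\psi_\tau$ is concave and $\Sigma_{ii}=\sum_jU_{ij}^2\lambda_j$,
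\begin{equation}\label{lower}
\cE_m(\Sigma)\ge\sum_i\psi_\tau(\Sigma_{ii})-m\tau^2\ge\ell .
\end{equation}
We claim that
\begin{equation}\label{upper}
\cE_m(\Lambda)\le\ell+\tfrac52\tau^2\min(V,\sqrt V),\qquad\ell\ge\tau^2V/3 .
\end{equation}
These bounds imply the theorem. To prove them, rescale so that $\tau=1$.

Write $N=N_X$, $D(r)=\E(N(r)-m)_+$ and $\delta=D(1)$. The integer-valued variable $N(1)-m$ has mean zero and variance $V$. Hence
\[
\delta=\E(m-N(1))_+\le\tfrac12\min(V,\sqrt V).
\]
Let $h_j$ be the hazard rate of $|X_j|$. It is increasing, so $h_j(r)\ge-\log q_j\ge1-q_j$ for $r\ge1$. Since $\sum_jq_j=m$, for $r\ge1$ we obtain
\[
-D'(r)=\E\Big[\one\{N(r)>m\}\sum_{j:|X_j|>r}h_j(r)\Big]\ge\E\big[\one\{N(r)>m\}(N(r)-m)\big]=D(r).
\]
Therefore $D(r)\le\delta e^{1-r}$ for $r\ge1$, and
\[
\cE_m(\Lambda)-\ell=\int_0^1\E(m-N(r))_+\,2r\,dr+\int_1^\infty D(r)\,2r\,dr\le\delta+4\delta .
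\]
Finally, the density of $|X_j|$ is decreasing, and its value at $1$ is $h_j(1)q_j\ge q_j(1-q_j)$. This gives $\ell\ge V/3$.
\end{proof}

\subsection{Every Positive Rate}

\begin{thm}\label{rate}
For every $\kappa_0\ge1$ and $\varepsilon\in(0,1)$ there is an $n_0$ with the following property. If $n\ge n_0$ and the spectrum has spread at most $\kappa_0$, then
\[
\cE_m(\Lambda)\le\cE_m(U\Lambda U^\top)
\]
for every orthogonal $U$ and every $m\ge\varepsilon n$.
\end{thm}

The complete proof is in the Supplementary Material. It establishes, for a supposed counterexample, the chain
\[
\cE_m(\Sigma)\ge\phi_m(v)\ge\phi_m(\lambda),\qquad v_i=\mathrm{Var}\big(Y_i\mid Y_j+\sqrt s\,G_j,\ j<i\big),
\]
where $s$ is a large constant. The second inequality comes from Lemma~\ref{transfer}. For the first, \eqref{lower} and \eqref{upper} force the coordinates of a counterexample to be weakly correlated on average. Its selection threshold is then nearly deterministic, and each replacement in Lemma~\ref{chol} can keep most of the variance that it would otherwise discard.

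\section{Examples}
\textbf{Power laws.} Let $\lambda_j=j^{-\alpha}$ for $j\le n$, with $\alpha>0$. The condition number is $n^\alpha$, but
\[
\kappa=(n^n/n!)^{\alpha/(2n)}\le e^{\alpha/2}.
\]
So Theorem~\ref{rate} applies. In every dimension, Theorem~\ref{dense} covers all $k\le\frac5{12}(ne^{-\alpha/2}-6)$.

\textbf{Stationary sources.} Take $n$ consecutive values of a stationary Gaussian sequence with unit variance. Suppose its spectral density, normalized to have mean one, is at least $c>0$. The smallest eigenvalue is at least $c$ and the determinant is at most one, so $\kappa\le c^{-1/2}$. The density may be unbounded, as it is for fractional Gaussian noise with Hurst index above $1/2$.

\textbf{Brownian paths.} Passing to partial sums preserves the determinant and divides the smallest eigenvalue by at most four. Sampled fractional Brownian motion with Hurst index at least $1/2$ therefore has bounded spread. For Brownian motion, $\kappa\le2$.

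\section{Insights on Existing Methods}
\textbf{Top-$k$ autoencoders.} A sparse autoencoder of the type in \cite{MF}, with tied orthogonal weights, no biases and selection by magnitude, has population loss $\cE_m(\Sigma)$ on Gaussian data. Under the hypotheses of Theorem~\ref{dense} or Theorem~\ref{rate}, training cannot improve on the principal components.

\textbf{Nested dropout.} Rippel, Gelbart and Adams \cite{RGA} truncate a code at a geometric random index, and show that a linear autoencoder trained in this way recovers the principal components. Their code is ordered identically for all samples. For orthogonal encoders and Gaussian data, Theorem~\ref{geom} gives the same conclusion when each sample orders its own coefficients by magnitude.

\textbf{Comparison with equal marginals.} In van Handel's example, three correlated coordinates have a smaller expected squared minimum than three independent coordinates with the same variances \cite{MZ}. Those coordinates satisfy a linear relation, so the last conditional variance is zero. Lemma~\ref{chol} detects this, whereas the marginal variances do not.

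\section{Conclusion}
The eigenbasis is exactly optimal for nonlinear approximation of every real Gaussian vector under a geometric budget, and when one coefficient is discarded. For spectra of bounded spread, it is exactly optimal at every positive rate in large dimension. In all cases it is within a factor $17/2$ of optimal. We have not proved the conjecture for every fixed budget and every spectrum. The smallest remaining case is $n=4$, $m=2$, and power-law spectra with $m=o(n)$ are not covered in general.

\clearpage
\section*{Supplementary Material}
\section*{Proof of Theorem \ref{rate}}
Suppose there is a sequence of counterexamples with $n\to\infty$. All limits below are along this sequence. Rescale so that $\min_j\lambda_j=1$. Then
\[
\Sigma\succeq I,\qquad\frac1n\sum_j\log\lambda_j\le B_0:=1+2\log\kappa_0 .
\]
Theorem~\ref{dense}(b) gives $k>\frac5{12}(n/\kappa_0-6)$. After decreasing $\varepsilon$, we may assume that $\varepsilon n\le m\le(1-\varepsilon)n$.

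We first record some one-dimensional facts. We have
\[
\psi_r'(v)=2\int_0^{r/\sqrt v}x^2\gamma(x)\,dx,\qquad\psi_r''(v)<0,\qquad\zeta_r(v):=\E(r^2-vG^2)_+=\int_v^\infty\psi_r'(x)\,dx .
\]
Since $\gamma$ decreases on $[0,\infty)$, for $t>0$ both ratios satisfy
\begin{equation}\label{scale}
\min(1,t^3)\le\frac{\psi'_{tr}(v)}{\psi'_r(v)},\ \frac{\zeta_{tr}(v)}{\zeta_r(v)}\le\max(1,t^3).
\end{equation}
Uniformly over $v\ge1$ and over $r$ in a compact subset of $(0,\infty)$,
\begin{equation}\label{order}
\psi_r'(v)\asymp v^{-3/2},\qquad\zeta_r(v)\asymp v^{-1/2}.
\end{equation}

\subsection*{Step 1: Counterexamples are weakly correlated}
We prove that $Y$ has the following two properties.
\begin{enumerate}
\item[(P1)] All variances are at least $1$. For each $\delta>0$ and all large $n$, at most $\delta n$ of them exceed $C_\delta:=2e^{4B_0/\delta}$.
\item[(P2)] The correlations $\rho_{ij}$ satisfy $\sum_{i,j}\rho_{ij}^2=o(n^2)$.
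\end{enumerate}
By Markov's inequality applied to $\log\lambda_j$, the vector $X$ satisfies (P1).

The threshold $\tau$ of Theorem~\ref{const} stays in a compact subset of $(0,\infty)$. Indeed,
\[
\varepsilon n\le k=\sum_j\P(|X_j|\le\tau)\le n\tau,\qquad\varepsilon n\le m\le\varepsilon n/2+nQ\big(\tau/\sqrt{C_{\varepsilon/2}}\big).
\]

Let $\nu_i$ put mass $U_{ij}^2$ at $\lambda_j$, so that its mean is $\Sigma_{ii}$. Define
\[
\beta(x,a)=\psi_\tau(a)+\psi_\tau'(a)(x-a)-\psi_\tau(x)=\int_a^x(x-y)\,|\psi_\tau''(y)|\,dy\ge0,
\]
and put $J_i=\int\beta(x,\Sigma_{ii})\,d\nu_i(x)$. Since $\cE_m(\Sigma)<\cE_m(\Lambda)$, the bounds \eqref{lower} and \eqref{upper} give
\[
\sum_iJ_i=\sum_i\psi_\tau(\Sigma_{ii})-\sum_j\psi_\tau(\lambda_j)=O(\sqrt n).
\]

Fix $\delta$ and put $M=C_\delta/2$. Call $i$ \emph{good} if $\int\log x\,d\nu_i\le2B_0/\delta$ and $J_i\le n^{-1/4}$. The average of the $\nu_i$ is the empirical distribution of the eigenvalues. So at most $\delta n/2+O(n^{3/4})\le\delta n$ indices are not good.

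For good $i$, Markov's inequality gives $\nu_i([1,M])\ge1/2$. If $\Sigma_{ii}\ge2M$, then $J_i\ge\beta(M,2M)/2$, which is impossible for large $n$. This proves (P1).

For $a\le2M$ and $x>4M$, integrating only over $[2M,3M]$ gives $\beta(x,a)\ge cx$, with $c>0$ independent of $n$. Split $\Sigma=\Sigma^-+\Sigma^+$ into its spectral parts with eigenvalues at most $4M$ and above $4M$. For good $i$ we have $\Sigma^+_{ii}\le n^{-1/4}/c$. As $\Sigma^+\succeq0$, the same bound holds for $|\Sigma^+_{ij}|$ when $i$ and $j$ are good. Also $\|\Sigma^-\|_F^2\le16M^2n$ and $|\rho_{ij}|\le|\Sigma_{ij}|$. Hence
\[
\sum_{i,j}\rho_{ij}^2\le2\delta n^2+o(n^2).
\]
Since $\delta$ was arbitrary, (P2) follows.

\subsection*{Step 2: Selection thresholds}
Let $Z$ be any sequence of centered Gaussian vectors, with $n-1$ or $n-2$ coordinates, that satisfies (P1). Let $R_l(Z)$ be its $l$-th largest modulus. For $\varepsilon n/2\le l\le m$ and large $n$,
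\begin{equation}\label{tails}
\P(R_l(Z)\le r)\le\frac{2r}{\varepsilon},\qquad\P(R_l(Z)>r)\le\frac4\varepsilon\,Q\big(r/\sqrt{C_{\varepsilon/4}}\big).
\end{equation}
Both bounds are Markov's inequality. The first event requires at least $\varepsilon n/2$ coordinates with modulus at most $r$. The second requires at least $\varepsilon n/4$ coordinates with variance at most $C_{\varepsilon/4}$ and modulus above $r$.

Now assume (P2) as well, and define $\tau_Z$ by $\E N_Z(\tau_Z)=m$. As in Step~1, $\tau_Z$ stays in a compact subset of $(0,\infty)$. The Hermite expansion of an even function has no linear term, so
\[
|\mathrm{Cov}(\one\{|Z_i|>r\},\one\{|Z_j|>r\})|\le\rho_{ij}^2/4 .
\]
Thus $\mathrm{Var}\,N_Z(r)=o(n^2)$, uniformly in $r$. By (P1), the derivative of $n^{-1}\E N_Z(r)$ is bounded above by a negative constant on each bounded interval. Chebyshev's inequality and the tail bound in \eqref{tails} now give
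\begin{equation}\label{conc}
R_l(Z)/\tau_Z\to1\ \text{ in }L^3\qquad\text{whenever }0\le m-l=o(n).
\end{equation}

\subsection*{Step 3: Replacing one coordinate}

\begin{lem}\label{replace}
Fix $\eta\in(0,1)$. Let $(Z,W)$ be a sequence of centered Gaussian vectors, where $Z\in\mathbb{R}^{n-1}$ satisfies (P1) and (P2), and $W$ is scalar. Put $d^2=\mathrm{Var}(W\mid Z)$ and $a=\mathrm{Var}\,\E[W\mid Z]$, and assume that $d\ge1$. Let $R=R_m(Z)$. Then, for all large $n$,
\[
\E\min(W^2,R^2)\ge\E\psi_R\big(d^2+(1-\eta)a\big).
\]
\end{lem}
\begin{proof}
Write $\tau=\tau_Z$, $v=d^2+(1-\eta)a$ and $\bar v=d^2+a$. If $a=0$, equality holds. By passing to subsequences, it suffices to treat two cases.

\emph{Case $0<a\le d^2$.} Write $W=\sqrt a\,\xi+dG$, where $\xi$ is a standard normal function of $Z$ and $G$ is independent of $Z$. Define
\[
I(\mu,r)=\E\min((\mu+dG)^2,r^2)-\psi_r(d^2)=\int_0^r\big[\P(|\mu+dG|>x)-Q(x/d)\big]\,2x\,dx .
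\]
This is nonnegative and nondecreasing in $r$. The density of $|\mu+dG|$ is at least $e^{-\mu^2/(2d^2)}$ times that of $|dG|$. Hence, by \eqref{order},
\[
I(\mu,\tau)\le\frac{\mu^2}{2d^2}\,\zeta_\tau(d^2)=O(\mu^2d^{-3}).
\]

By \eqref{conc}, we can choose $t_n\le1$ with $t_n\to1$ such that the event $A=\{R<t_n\tau\}$ has probability tending to zero. Then $\E[\xi^2\one_A]\to0$. Using \eqref{scale},
\begin{align*}
\E\min(W^2,R^2)-\E\psi_R(d^2)&=\E I(\sqrt a\,\xi,R)\\
&\ge\E I(\sqrt a\,\xi,t_n\tau)-\E[I(\sqrt a\,\xi,\tau)\one_A]\\
&\ge t_n^3\int_{d^2}^{\bar v}\psi_\tau'(x)\,dx-o(ad^{-3}).
\end{align*}
On the other hand, \eqref{scale} and \eqref{conc} give
\[
\E\psi_R(v)-\E\psi_R(d^2)\le(1+o(1))\int_{d^2}^v\psi_\tau'(x)\,dx .
\]
Both integrals are $O(ad^{-3})$. Since $\bar v\le2d^2$, their difference is at least $c\eta ad^{-3}$ for a constant $c>0$. The claim follows in this case.

\emph{Case $a>d^2$.} The claim is equivalent to $\E(R^2-W^2)_+\le\E\zeta_R(v)$. Put $\xi=W/\sqrt{\bar v}$, and write $Z=Z^\perp+b\xi$ with $Z^\perp$ independent of $\xi$.

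Let $\tilde b_j=b_j/\sqrt{\mathrm{Var}\,Z_j}$. The correlation matrix of $Z$ dominates $\tilde b\tilde b^\top$, so (P2) gives $\|\tilde b\|^2=o(n)$. Together with (P1), this yields numbers $\omega_n\to0$ in $(0,1)$ and integers $l=o(n)$ such that at most $l$ coordinates have $|b_j|>\omega_n$. Consequently,
\begin{equation}\label{sandwich}
R\le R_{m-l}(Z^\perp)+\omega_n|\xi|,\qquad R_{m-l}(Z^\perp)\le R_{m-2l}(Z)+\omega_n|\xi| .
\end{equation}

The variable $\tilde R=R_{m-l}(Z^\perp)/(1-\omega_n)$ is independent of $W$. By \eqref{conc} and \eqref{sandwich}, $\tilde R/\tau\to1$ in $L^3$. On the event $|W|\le R$ we have $|\xi|\le R$, since $\bar v\ge1$, and hence $R\le\tilde R$. Therefore \eqref{scale} gives
\[
\E(R^2-W^2)_+\le\E\zeta_{\tilde R}(\bar v)\le(1+o(1))\zeta_\tau(\bar v),\qquad\E\zeta_R(v)\ge(1-o(1))\zeta_\tau(v).
\]
Finally, $\bar v-v\ge\eta\bar v/2$. By \eqref{order},
\[
\zeta_\tau(v)-\zeta_\tau(\bar v)\ge\tfrac12\eta\,\bar v\,\psi_\tau'(\bar v)\ge c\eta\,\zeta_\tau(\bar v)
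\]
for a constant $c>0$. The claim follows.
\end{proof}

\subsection*{Step 4: Choosing the noise level}
In the setting of Lemma~\ref{transfer}, suppose that $R$ satisfies both bounds in \eqref{tails}. We claim that there is an $s>0$, depending only on $\varepsilon$ and $\kappa_0$, such that $(x+s)\Gamma'(x)$ is nonincreasing on $[1,\infty)$.

By \eqref{tails}, $\E R^5$ is bounded above, $\E R^3$ is bounded away from zero, and $R$ lies in a fixed compact subset of $(0,\infty)$ with probability at least $1/2$. The integral in \eqref{curv} equals $\E R^5/5-x\,\E R^3/3$. So $(x\Gamma')'\le0$ for all $x$ above a constant $x_*$.

We have $\Gamma'\le1$ and $\Gamma''=\E\psi_R''\le0$ everywhere. On $[1,x_*]$ we have $\Gamma''\le-c$ for a constant $c>0$. Since
\[
((x+s)\Gamma')'=(x\Gamma')'+s\Gamma''\le1+s\Gamma'',
\]
the choice $s=1/c$ works on both ranges.

\subsection*{Step 5: Completing the comparison}
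Fix this $s$ and put $\eta=1/(1+s)$. Let $\Sigma_{<i}$ be the covariance of $Y_{<i}=(Y_1,\dots,Y_{i-1})$, and let $c_i=\E[Y_iY_{<i}]$. Define
\[
a_i=c_i^\top\Sigma_{<i}^{-1}c_i,\qquad d_i^2=\Sigma_{ii}-a_i,\qquad v_i=\Sigma_{ii}-c_i^\top(\Sigma_{<i}+sI)^{-1}c_i .
\]
Since $\Sigma\succeq I$, we have $(\Sigma_{<i}+sI)^{-1}\succeq\eta\,\Sigma_{<i}^{-1}$. Therefore
\[
1\le d_i^2\le v_i\le d_i^2+(1-\eta)a_i\le\Sigma_{ii}.
\]

Replace $Y_i$ by $\sqrt{v_i}\,G_i$ for $i=n,\dots,1$ in turn. When coordinate $i$ is replaced, the other coordinates form the vector
\[
Z=(Y_1,\dots,Y_{i-1},\sqrt{v_{i+1}}\,G_{i+1},\dots,\sqrt{v_n}\,G_n).
\]
Each of its variances lies between $1$ and the corresponding $\Sigma_{jj}$. Each of its correlations is unchanged or zero. So $Z$ satisfies (P1) and (P2) for every choice of indices $i=i(n)$. Moreover, for any real $y$,
\[
e_m(Z,y)=e_m(Z)+\min(y^2,R_m(Z)^2).
\]
For large $n$, none of the replacements increases the expected error. Otherwise we could choose an offending index for infinitely many $n$ and contradict Lemma~\ref{replace}. Thus
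\begin{equation}\label{first}
\cE_m(\Sigma)\ge\phi_m(v).
\end{equation}

The numbers $v_i+s$ are the squared diagonal entries of the Cholesky factor of $\Sigma+sI$. Lemma~\ref{chol} gives $\log(v+s)\prec\log(\lambda+s)$. Sort both vectors and connect them by transfers, with every entry staying between its initial and final values. Each intermediate variance vector has entries at least $1$. Its number of entries above $C_\delta$ is at most the larger of the corresponding numbers for $v$ and $\lambda$. So (P1), and hence \eqref{tails}, holds uniformly along the path.

By Step~4 and Lemma~\ref{transfer}, no transfer decreases $\phi_m$. Therefore $\phi_m(v)\ge\phi_m(\lambda)$. Together with \eqref{first}, this gives $\cE_m(\Sigma)\ge\cE_m(\Lambda)$ for large $n$, contradicting the choice of the sequence. \qed

\end{document}
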